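# Solvability of the Riesz capacity problem is complete analytic for plates that touch at one point

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the kernel $|x-y|^{-\alpha}$, $\alpha>0$, in $\mathbb R^d$, $d\ge2$, with unit cost and unit right-hand side, the general capacity problem on disjoint compact plates is always solvable. We show that solvability is complete analytic, and so has no Borel criterion, once the plates may share one point. Such plates also realize the probability measures on any Polish space as their set of optimal solutions, up to affine homeomorphism.

*2020 Mathematics Subject Classification:* 90C48, 31B15, 03E15

*Keywords and phrases:* General capacity problem; Riesz potentials; Complete analytic sets.

## 1 Introduction

The data of the *general capacity* (GC) problem are metric spaces $X$ and $Y$ and nonnegative measurable functions $f$ on $Y$, $g$ on $X$ and $\varphi$ on $X\times Y$. The problem reads

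$$\mathbf{GC}\qquad \text{minimize}\quad \int_Y f\,d\mu \tag{1.1}$$

$$\text{subject to:}\quad \int_Y\varphi(x,y)\,\mu(dy)\ge g(x)\quad\forall x\in X,\qquad \mu\ge0. \tag{1.2}$$

It is *solvable* if the infimum is attained. Gabriel [2, Theorem 2.2] proved solvability when some finite measure of finite cost is feasible, $f$ has compact sublevel sets and is bounded away from zero, and every $\varphi(x,\cdot)$ is bounded and upper semicontinuous (u.s.c.). We ask how far the last hypothesis can be weakened. We take

$$X,Y\subset\mathbb R^d\ \text{nonempty and compact},\quad d\ge2,\qquad f=g=1,\qquad \varphi(x,y)=|x-y|^{-\alpha},\quad\alpha>0, \tag{1.3}$$

and denote this problem by $\mathrm{GC}(X,Y)$. For $d=3$ and $\alpha=1$ it asks for the least charge on the plate $Y$ that raises the Coulomb potential to at least $1$ throughout the plate $X$.

Gabriel's theorem covers (1.3) exactly when the plates are disjoint. One common point can destroy solvability: for the collinear plates $X=\{0,3\}$, $Y=\{-1,3\}$, the value $1$ is not attained. One might still hope for a test that decides which touching plates give a solvable problem. We prove the following (Theorem 2.3).

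- The solvable pairs $(X,Y)$ form a complete analytic set. This already happens in a family where $X$ and the value are fixed, each plate is a convergent planar sequence with its limit, and that limit is the only common point.
- For such plates, the set of optimal solutions can be affinely homeomorphic to the space of probability measures on any given Polish space. In particular, it need not be $\sigma$-compact.

A complete analytic set is neither Borel nor coanalytic. Hence no Borel condition on the plates is equivalent to solvability, and neither is a condition that applies a Borel test to every point or every measure. The points of the two sequences may be replaced by solid simplices (Proposition 2.4). We make no claim for $d=1$, for the logarithmic kernel, or for the restricted class $X=Y$.

The study of GC as a linear program goes back to [10, 13]. Examples concerning duality appear in [14], and later developments in [1, 3, 9]. After normalization, $\mathrm{GC}(X,Y)$ is the continuous two-plate polarization problem [5]. For $X=Y$, optimal measures are known to exist when the equilibrium measure is unique and has full support and constant potential [12], and when the plate is Ahlfors regular of dimension greater than $\alpha$ [11].

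The closest precedents for our results lie in other settings. Kaufman [6] and Kurka [8] constructed norms whose norm-attaining functionals form a non-Borel set. Zoble [15] uses trees to study the complexity of games with semicontinuous payoffs. Gale and Gross [4] constructed games with prescribed optimal strategies. In those works the norm or payoff is designed for the purpose. Here the kernel, cost and right-hand side are fixed, and only the plates can be chosen. Our final coding by trees is standard [7]. The new ingredient is the realization result, Theorem 2.2.

The proof keeps $Y$ on the level set $\{U^\nu=1\}$ of the potential of a dual solution $\nu$. Optimal measures then satisfy the constraints on the atoms of $\nu$ with equality. We show that an arbitrarily small cluster of new points can impose a prescribed linear inequality, with any given tolerance, on the masses already present. Infinitely many clusters, accumulating at the common point, cut out an arbitrary compact convex set.

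## 2 Solvability of GC for touching plates

Fix $\alpha$ and $d$ as in (1.3), and identify a plane in $\mathbb R^d$ with $\mathbb C$. Write $U^\mu(x)=\int\varphi(x,y)\,\mu(dy)$ and $\mu(y)=\mu(\{y\})$. Let $\mathrm{Sol}(X,Y)$ be the set of optimal solutions of $\mathrm{GC}(X,Y)$, and $P(Z)$ the set of Borel probability measures on $Z$. Measures carry the weak topology, compact sets the Hausdorff metric, and subsets of $\mathbb N$ the topology of $2^{\mathbb N}$. An analytic subset of a Polish space is *complete analytic* if every analytic subset of $2^{\mathbb N}$ is its preimage under a continuous map.

The objects to be realized are as follows.

**Assumption 2.1** (a) *$Q$ is a nonempty compact convex subset of $[0,1]^{\mathbb N}$.*

(b) *The function $h:Q\to[0,\infty)$ is the pointwise limit of a nonincreasing sequence of continuous affine functions.*

For $I\subset\mathbb N$, put $Q_I=\{z\in Q\mid z_n=0\ \ \forall n\notin I\}$.

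**Theorem 2.2** *Under Assumption 2.1, there are plates $X,Y\subset\mathbb C$, each consisting of a sequence and its limit $q$, with $X\cap Y=\{q\}$, and a continuous affine injection $z\mapsto\mu_z$ from $Q$ to the measures on $Y$, with the following properties.*

(a) *The $\mu_z$ are exactly the optimal solutions of $\mathrm{GC}(X,Y)$ with the constraint at $q$ deleted.*

(b) *For some distinct points $y_n\in Y\setminus\{q\}$ and positive constants $\kappa,\gamma_1,\gamma_2,\dots$,*
$$\mu_z(y_n)=\gamma_nz_n,\qquad U^{\mu_z}(q)=1-\kappa h(z)\qquad\forall z\in Q.$$

(c) *Let $Y_I=Y\setminus\{y_n\mid n\notin I\}$. If $Q_I\neq\emptyset$, then $\mathrm{GC}(X,Y_I)$ has the same value as $\mathrm{GC}(X,Y)$, and*
$$\mathrm{Sol}(X,Y_I)=\{\mu_z\mid z\in Q_I,\ h(z)=0\}.$$

The problem in (a) satisfies all the hypotheses of [2]. Restoring the single constraint at $q$ has the following effect.

**Theorem 2.3** (a) *There are $X$, $Y$ and $y_n$ as in Theorem 2.2 such that the value of $\mathrm{GC}(X,Y_I)$ is independent of $I$, and $\{I\subset\mathbb N\mid \mathrm{GC}(X,Y_I)\text{ is solvable}\}$ is complete analytic.*

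(b) *The pairs of nonempty compact sets $X,Y\subset\mathbb R^d$ for which $\mathrm{GC}(X,Y)$ is solvable form a complete analytic set.*

(c) *For every Polish space $Z$ there are plates as in Theorem 2.2 with $\mathrm{Sol}(X,Y)$ affinely homeomorphic to $P(Z)$.*

**Proposition 2.4** *The plates in Theorem 2.2 can be chosen with the following further property. There are pairwise disjoint $d$-dimensional simplices $S_x$ with vertex $x$, for $x\in(X\cup Y)\setminus\{q\}$, which avoid $q$ and converge to it. Whenever $Q_I\ne\emptyset$, replacing every point $x\neq q$ of $X$ and $Y_I$ by $S_x$ changes neither the value nor the solution set.*

The plates will be limits of finite configurations, which we now describe.

**Definition 2.5** A *frame* consists of pairwise disjoint finite sets $A,B,C,\{q\}\subset\mathbb C$, a finite measure $\nu$ with support $A$, and unit vectors $\xi_a\in\mathbb C$ for $a\in A$, such that:

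- (F1) the matrix $[\varphi(a,b)]_{a\in A,\,b\in B}$ is square and invertible;
- (F2) the function $E=1-U^\nu$ satisfies $E(y)=0$ and $\nabla E(y)\ne0$ for all $y\in B\cup C\cup\{q\}$.

For $t\in\mathbb R^C$, let $\sigma_t$ be the unique signed measure on $B\cup C$ with
$$\sigma_t(c)=t_c\quad\forall c\in C,\qquad U^{\sigma_t}=1\ \text{ on }A,$$
and put $D_t=1-U^{\sigma_t}$. Both depend affinely on $t$. Call $t$ *admissible* if $\sigma_t(b)>0$ for all $b\in B$ and $\partial_{\xi_a}U^{\sigma_t}(a)>0$ for all $a\in A$. (The derivatives are needed only for Proposition 2.4.)

An *$\epsilon$-extension at $p$* is a frame obtained by moving the points of $B\cup C\cup\{q\}$ by less than $\epsilon$, and adding to $A$ and $B$ points within $\epsilon$ of $p$. Moved points keep their names, and old points of $A$ keep their weights and directions. We require that the new weights have sum less than $\epsilon$, and that the new measures $\sigma'_t$ satisfy
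$$\sum_b\|\sigma'_\cdot(b)-\sigma_\cdot(b)\|<\epsilon .$$
Here $\sigma_t(b)=0$ for new $b$, and the norm of an affine function of $t$ is the sum of the absolute values of its coefficients.

**Remark 2.6** Suppose that weights of total mass $o(1)$ are added to $\nu$, at a distance bounded below from $B\cup C\cup\{q\}$. Then $E$ changes by $o(1)$ in $C^1$ near these points. By the intermediate value theorem along $\nabla E$, each can be moved by $o(1)$ so that (F2) holds again. We always make this adjustment.

Admissibility consists of strict inequalities. On a compact set of vectors $t$, the inequalities at the old points therefore survive when old positions and masses change by $o(1)$ and masses of size $o(1)$ are added away from $A$.

In the next two lemmas we fix a frame, a nonempty compact set $K$ of admissible vectors, and a point $p$ outside the frame such that

$$E(p)>0,\qquad D_t(p)>0\quad\forall t\in K. \tag{2.1}$$

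We translate so that $p=0$, and define the multipole moment
$$M_m(\sigma)=\int|y|^{-\alpha}\operatorname{Re}(y^{-m})\,\sigma(dy).$$
The first lemma stores a given affine function in such a moment.

**Lemma 2.7** *Let $L$ be affine on $\mathbb R^C$, and let $\epsilon>0$. There are $m\ge2$, $\rho>0$ and an $\epsilon$-extension at $0$, not containing $0$, for which $K$ is admissible and*
$$|E'(0)-E(0)|+\|D'_\cdot(0)-D_\cdot(0)\|+\|\rho^mM_m(\sigma'_\cdot)-L\|<\epsilon .$$

*Proof.* Take $\rho<\epsilon$ so small that the disc $|x|\le\rho$ misses the frame and (2.1) holds at each of its points.

The functions $t\mapsto D_t(x)$, $0<|x|<\rho$, span all affine functions. Otherwise there would be numbers $\beta_0,\beta_c$, not all zero, with
$$\beta_0D_0(x)+\sum_{c\in C}\beta_c\,\frac{\partial D_t(x)}{\partial t_c}=0\qquad(0<|x|<\rho).$$
The left side equals $\beta_0-U^\sigma(x)$, where $\sigma$ is a signed measure on $B\cup C$ with $\sigma(c)=\beta_c$. It is real analytic, so it vanishes on all of $\mathbb C\setminus(B\cup C)$. Letting $x\to\infty$ and $x\to c$ gives $\beta_0=\beta_c=0$, a contradiction. Hence
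$$L(t)=\sum_{i=1}^N\lambda_iD_t(x_i)$$
with $\lambda_i\ne0$ and distinct points $x_i$, $0<|x_i|<\rho$.

Let $m\to\infty$. Choose $x_{i,m}\to x_i$ and $r_i>0$ such that
$$x_{i,m}^{\,m}=\operatorname{sgn}(\lambda_i)|x_i|^m,\qquad r_i^\alpha=|\lambda_i|\,|x_i|^\alpha(|x_i|/\rho)^m .$$
Then $mr_i\to0$. Add $x_{i,m}$ to $A$ with weight $E(x_i)r_i^\alpha$. Near $w=1$ we have, in $C^1$,
$$E'(x_{i,m}+r_iw)\to E(x_i)(1-|w|^{-\alpha}).$$
So (F2) holds at a point $b_i=x_{i,m}+r_i(1+o(1))$, which we add to $B$.

Write the unknown mass at $b_i$ as $r_i^\alpha u_i$, and let $\sigma^\circ$ be the part of $\sigma'_t$ on the old points. The coefficients of the system defining $\sigma'_t$ converge to those of
$$U^{\sigma^\circ}(a)=1\quad(a\in A),\qquad U^{\sigma^\circ}(x_i)+u_i=1\quad(1\le i\le N).$$
This system is block triangular and invertible. Its solution is $\sigma^\circ=\sigma_t$, $u_i=D_t(x_i)$. Thus (F1) holds for large $m$, and the solutions converge as affine functions of $t$. We obtain an $\epsilon$-extension, with $E'(0)\to E(0)$ and $D'_t(0)\to D_t(0)$.

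The new masses are eventually positive on $K$. Near $w=0$ we have, in $C^1$ and uniformly on $K$,
$$U^{\sigma'_t}(x_{i,m}+r_iw)\to U^{\sigma_t}(x_i)+D_t(x_i)|w-1|^{-\alpha}.$$
So $K$ is admissible if the new directions are all $1$.

Finally, the old points contribute $o(1)$ to $\rho^mM_m(\sigma'_t)$, because their moduli stay above a constant greater than $\rho$. Since $mr_i\to0$, the point $b_i$ contributes $\lambda_iu_i(1+o(1))$. Hence $\rho^mM_m(\sigma'_\cdot)\to L$. ■

The second lemma converts the moment into the sign of a mass.

**Lemma 2.8** *Let $\Lambda$ be affine, with $\Lambda>0$ on $K$ and $\Lambda<0$ on a compact, possibly empty, set $K'\subset\mathbb R^C$. For every $\epsilon>0$ there is an $\epsilon$-extension at $0$ for which $K$ is admissible, and which has a new point $b$ with $\sigma'_t(b)<0$ for all $t\in K'$.*

*Proof.* Scale $\Lambda$ so that $\Lambda(t)<D_t(0)$ on $K$. Apply Lemma 2.7 to $D_t(0)-\Lambda(t)$ with a sufficiently small tolerance, at most $\epsilon/2$, and rename the resulting frame. Then $E(0)>0$, and $L(t):=\rho^mM_m(\sigma_t)$ satisfies

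$$|L(t)|<D_t(0)\ \text{ on }K,\qquad L(t)>D_t(0)\ \text{ on }K'. \tag{2.2}$$

The numbers $m$ and $\rho$ are now fixed. It suffices to find a suitable $\epsilon/2$-extension of this frame.

*Step 1: two regular polygons.* Put $\omega=e^{i\pi/m}$ and $\theta_0=\pi/(2m)$. The indices $j,l$ run modulo $2m$. For $0<s<1/4$, define
$$G_{jl}=\varphi(s\omega^j,\omega^le^{i\theta_0}),\qquad W(y)=\sum_j(-1)^j\varphi(s\omega^j,y).$$
We have $W(\omega y)=-W(y)$. Also $W=0$ on the ray $\arg y=\theta_0$, because reflection in that ray exchanges $\omega^j$ and $\omega^{1-j}$.

Write $(1-x)^{-\alpha/2}=\sum_{u\ge0}k_ux^u$, so that $k_0=1$ and all $k_u>0$. For $|y|>s$,

$$\sum_j\omega^{-nj}\varphi(s\omega^j,y)=2m|y|^{-\alpha}\sum_{\substack{u,v\ge0\\ u-v\equiv n\ (\mathrm{mod}\ 2m)}}k_uk_v\,s^{u+v}y^{-u}\bar y^{-v}. \tag{2.3}$$

At $y=e^{i\theta_0}$, these sums are the eigenvalues of the circulant matrix $G$. For $|n|<m$ the modulus is $2mk_{|n|}s^{|n|}+O(s^{|n|+2})$, and for $n=m$ the eigenvalue is zero. The case $n=0$ gives the common row and column sum
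$$\Gamma(s)=2m\big(1+k_1^2s^2+O(s^4)\big).$$
Taking $n=m$ in (2.3) also gives, for $|y|\ge1/2$,

$$W(y)=4mk_ms^m|y|^{-\alpha}\operatorname{Re}(y^{-m})+O(s^{m+2}|y|^{-\alpha-m-2}). \tag{2.4}$$

The series may be differentiated termwise, so
$$\chi:=-\partial_\theta W(e^{i\theta})\big|_{\theta=\theta_0}=4m^2k_ms^m+O(s^{m+2}).$$
Fix $s$ so small that $\chi>0$, $\Gamma'(s)>0$, and only the eigenvalue with $n=m$ vanishes. Write $\Gamma=\Gamma(s)$ and $\mathbf e=((-1)^j)_j$. Then $G$ has kernel $\mathbb R\mathbf e$ and range $\mathbf e^\perp$.

*Step 2: the new points.* Let $r\to0$. Add $a_j=rs\omega^j$ to $A$, with weight $E(0)r^\alpha/\Gamma$. Near the unit circle we have, in $C^1$,
$$E'(rw)\to E(0)\Big(1-\Gamma^{-1}\sum_j\varphi(s\omega^j,w)\Big).$$
The limit vanishes at each $\omega^le^{i\theta_0}$ and has positive radial derivative there. Hence there are real numbers $\zeta_l\to1$ such that (F2) holds at
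$$b_l=r\zeta_l\,\omega^le^{i(\theta_0-\eta r^m)},\qquad\text{where}\quad \eta=\frac{2k_ms^m\Gamma}{\chi\rho^m}.$$
Add these points to $B$. The symmetries of $W$ and the mean value theorem give

$$W(b_l/r)=(-1)^l\eta r^m(\chi+o(1)). \tag{2.5}$$

No rate for $\zeta_l\to1$ is needed here, since $W$ vanishes on the whole ray $\arg y=\theta_0$.

*Step 3: the new masses.* Write the mass at $b_l$ as $r^\alpha v_l$, and let $\sigma^\circ$ be the part of $\sigma'_t$ on the old points. Replace the $2m$ equations at the $a_j$ by an equivalent system: their orthogonal projection onto $\mathbf e^\perp$, together with their alternating sum divided by $r^m$. Note that
$$\sum_j(-1)^j\varphi(a_j,y)=r^{-\alpha}W(y/r).$$
By (2.4) and (2.5), the coefficients of the full system converge to those of
$$U^{\sigma^\circ}=1\ \text{ on the old set }A,\qquad Gv=\big(1-U^{\sigma^\circ}(0)\big)\mathbf 1,$$
$$\eta\chi\,\langle\mathbf e,v\rangle+4mk_ms^mM_m(\sigma^\circ)=0 .$$
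This system is invertible by (F1) and Step 1. By the choice of $\eta$, its solution is

$$\sigma^\circ=\sigma_t,\qquad v_l=\frac{D_t(0)-(-1)^lL(t)}{\Gamma}. \tag{2.6}$$

For small $r$ we therefore have an $\epsilon/2$-extension. By (2.2), all new masses are positive on $K$, and the mass at $b_0$ is negative on $K'$.

It remains to choose the directions. On $|w|\le1/2$ we have, in $C^1$ and uniformly on $K$,
$$U^{\sigma'_t}(rw)\to U^{\sigma_t}(0)+\sum_lv_l\,\varphi(w,\omega^le^{i\theta_0}),$$
with $v_l$ as in (2.6). On the ray through $\omega^j$, the terms containing $L(t)$ cancel by reflection. The radial derivative of the limit at $s\omega^j$ is thus $D_t(0)\Gamma'(s)/\Gamma>0$. So $K$ is admissible with $\xi_{a_j}=\omega^j$. ■

**Proof of Theorem 2.2.** Let $\tilde h_n\downarrow h$ be continuous and affine. Put $h_0=1$ and $h_n=\kappa(\tilde h_n+1/n)$ for $n\ge1$, where $\kappa>0$ is so small that $h_1<1-2^{-\alpha}$. The $h_n$ are positive and decrease strictly to $\kappa h$.

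*Step 1: the inductive conditions.* We construct frames $F_n$ whose sets of names $A_n,B_n,C_n$ increase with $n$. The position in $F_n$ of a point $y$ is denoted by $y^n$. When a point $c$ is added to $C_n$, it receives a continuous affine function $\tau_c:Q\to[0,\infty)$, which never changes. Put
$$\tau^n=(\tau_c)_{c\in C_n},\qquad K_n=\tau^n(Q),\qquad \mu^n_z=\sigma^n_{\tau^n(z)}.$$
We require:

- (P1) $K_n$ is admissible for $F_n$.
- (P2) $h_{n+1}(z)<1-U^{\mu_z^n}(q^n)<h_n(z)$ for all $z\in Q$.
- (P3) If $t\in[0,2]^{C_n}$ is at sup-distance at least $2^{-n}$ from $K_n$, then $\min_{b\in B_n}\sigma^n_t(b)<0$.

These hold for the frame $F_0$ with $A_0=\{0\}$, $B_0=\{1\}$, $C_0=\emptyset$, $q^0=-1$, $\nu=\delta_0$ and $\xi_0=1$.

Given $F_n$, compactness provides $\vartheta_n\in(0,2^{-n})$ such that the minimum in (P3) is always less than $-\vartheta_n$. Next choose $\epsilon_n>0$ less than a quarter of the least distance between points of $F_n$, with $\epsilon_n<\epsilon_{n-1}/2$ if $n\ge1$. Let $\Delta_n$ be the closed disc of radius $\epsilon_n$ about $q^n$. By (F1) and the continuity of $\varphi$ off the diagonal, we can take $\epsilon_n$ so small that the following holds.

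- (S) Let $\mu\ge0$ have mass at most $2$ and satisfy $U^\mu=1$ on $A_n$. Suppose it consists of one point mass $\mu(y)\ge0$ within $\epsilon_n$ of $y^n$, for each $y\in B_n\cup C_n$, and a remainder of mass at most $(2\epsilon_n)^\alpha$ in $\Delta_n$. Then $|\mu(b)-\sigma^n_t(b)|\le\vartheta_n$ for all $b\in B_n$, where $t=(\mu(c))_{c\in C_n}$.

The passage to $F_{n+1}$ will obey three restrictions.

- (T1) Old points move by less than $\epsilon_n/2$. New points lie within $\epsilon_n/2$ of $q^n$, and the new weights have sum less than $2^{-n-1}$.
- (T2) For all $z\in Q$ and $x\in A_n\cup\{q\}$,
$$\sum_{y\in B_n\cup C_n}\Big(|\mu_z^{n+1}(y)-\mu_z^n(y)|+\big|\mu_z^{n+1}(y)\varphi(x^{n+1},y^{n+1})-\mu_z^n(y)\varphi(x^n,y^n)\big|\Big)<2^{-n}.$$
- (T3) The positive numbers $|\nabla E(y)|$, for $y\in B_n\cup C_n$, and $\partial_{\xi_a}U^{\mu^n_z}(a)$, for $a\in A_n$ and $z\in Q$, lose at most the fraction $2^{-n-1}$ of their values.

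*Step 2: the induction step.* We make finitely many moves. Each adds points as close to $q$ as we wish, and changes the other quantities in (T1)–(T3) as little as we wish. So these restrictions can all be met. Within this step, $E$, $q$ and $\mu_z$ refer to the current frame.

Near $q$, the set $\{E=0\}$ is a smooth curve on which $\nabla E\ne0$. First add to $C$ a point $y_{n+1}\ne q$ of this curve, with $\tau_{y_{n+1}}(z)=\gamma_{n+1}z_{n+1}$. If $\gamma_{n+1}>0$ is small, (P1) and (P2) persist.

Next add to $C$ another point $c\ne q$ of the curve, with
$$\tau_c(z)=|c-q|^\alpha\Big(1-U^{\mu_z}(q)-\tfrac12\big(h_{n+1}(z)+h_{n+2}(z)\big)\Big),$$
where $\mu_z$ is the measure before this addition. By (P2), $\tau_c>0$. As $c\to q$, the mass $\tau_c$ tends uniformly to zero, while $\varphi(a,c)$ stays bounded for $a\in A$. So the masses on $B$ change by $o(1)$, and the new value of $1-U^{\mu_z}(q)$ tends uniformly to $\frac12(h_{n+1}+h_{n+2})$. For $c$ close to $q$, (P1) and (P2) therefore hold with index $n+1$. This defines $C_{n+1}$ and $K_{n+1}$.

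Finally, consider the compact set of vectors $t$ occurring in (P3) with index $n+1$. Since $K_{n+1}$ is compact and convex, this set is covered by finitely many compact sets $K'$, each strictly separated from $K_{n+1}$ by an affine function. Apply Lemma 2.8 to them in turn. If there are none, apply it once with $K'=\emptyset$, so that $A$ and $B$ always grow.

Each application is possible, because (F2) and (P2) give points $p$ arbitrarily close to $q$ that satisfy (2.1). Having chosen $p$, we take $\epsilon$ small enough to preserve (P2) and the strict inequalities from the earlier applications. The resulting frame is $F_{n+1}$.

*Step 3: the limit.* By (T1), the closed discs of radius $\epsilon_n$ about $y^n$ are nested for every name $y$. So every point has a limit position, and distinct names have distinct limits. All points added after stage $n$ have their limits in $\Delta_n$. Let $A,B,C$ be the sets of limit positions, and put
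$$X=A\cup\{q\},\qquad Y=B\cup C\cup\{q\}.$$
These plates have the required form.

The weights define a measure $\nu$ on $A$ with $\nu(A)\le2$. Near each $y\in B\cup C$, the potentials of its restrictions to $A_n$ converge uniformly. By (F2) and lower semicontinuity,

$$U^\nu=1\ \text{ on }B\cup C,\qquad U^\nu(q)\le1. \tag{2.7}$$

By (T2), the limits $\mu_z(y)=\lim_n\mu_z^n(y)\ge0$ exist uniformly in $z$. They define a measure $\mu_z$ on $B\cup C$. For $x\in A_n\cup\{q\}$, (T2) also gives
$$\Big|\sum_{y\in B_n\cup C_n}\mu_z(y)\varphi(x,y)-U^{\mu^n_z}(x^n)\Big|\le2^{1-n}.$$
Letting $n\to\infty$, we find that $U^{\mu_z}=1$ on $A$ and $U^{\mu_z}(q)=1-\kappa h(z)$. Since $\mu_z(y_n)=\gamma_nz_n$, this proves (b).

If a measure $\mu$ on $Y$ satisfies $U^\mu\ge1$ on $A$, then (2.7) and Tonelli's theorem give

$$\mu(Y)\ge\int U^\nu\,d\mu=\int U^\mu\,d\nu\ge\nu(A). \tag{2.8}$$

Equality holds for each $\mu_z$, so these measures are optimal for the problem in (a). The map $z\mapsto\mu_z$ is affine and injective. Each mass $\mu_z(y)$ is continuous in $z$ and the total mass is constant, so the map is continuous even in total variation.

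*Step 4: there are no other solutions.* Let $\mu$ be optimal for the problem in (a). By (2.8), $\mu(Y)=\nu(A)\le2$ and $U^\mu=1$ on $A$. The disc $\Delta_n$ contains a point $a\in A$, so
$$\mu(\Delta_n)\le(2\epsilon_n)^\alpha U^\mu(a)=(2\epsilon_n)^\alpha .$$
Hence $\mu(q)=0$, and (S) applies for every $n$.

Put $t^n=(\mu(c))_{c\in C_n}$. By (S), $\sigma^n_{t^n}(b)\ge-\vartheta_n$ for all $b\in B_n$. The choice of $\vartheta_n$ then gives $z^{(n)}\in Q$ such that $\tau^n(z^{(n)})$ is within $2^{-n}$ of $t^n$. A cluster point $z$ of this sequence satisfies $\tau_c(z)=\mu(c)$ for all $c\in C$. Now (S) reads $|\mu(b)-\mu^n_z(b)|\le\vartheta_n$. Thus $\mu=\mu_z$, which proves (a).

If $z\in Q_I$ and $b\in B$, then $\mu_z+|b-q|^\alpha\delta_b$ is feasible for $\mathrm{GC}(X,Y_I)$. Letting $b\to q$ and using (2.8), we see that the value is $\nu(A)$. The optimal solutions are therefore those measures in (a) that are carried by $Y_I$ and satisfy the constraint at $q$. By (b), this proves (c). ■

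**Remark 2.9** The number $\varphi(q,q)$ plays no role in this proof. If it is redefined to be $0$, the data are real-valued, as in [2], and the theorem still holds. The hypotheses of [2] then fail only for the function $\varphi(q,\cdot)$, and only at the point $q$.

**Proof of Theorem 2.3.** We first show that the set in (b) is analytic. For $\pi\in P(\mathbb R^d)$, put
$$J(X,\pi)=\inf_XU^\pi,\qquad T(X,Y)=\sup_{\pi\in P(Y)}J(X,\pi).$$
Let $J_N$ and $T_N$ be the same quantities for the kernel $\min(\varphi,N)$. This kernel is bounded and Lipschitz, so $J_N$ and $T_N$ are continuous. By compactness of $X$ we have $J=\sup_NJ_N$, and hence $T=\sup_NT_N$. Thus $J$ and $T$ are Borel.

By scaling, $\mathrm{GC}(X,Y)$ is solvable if and only if some $\pi$ satisfies
$$\pi(Y)=1,\qquad J(X,\pi)=T(X,Y)<\infty .$$
The solvable pairs are therefore the projection of a Borel set. The map $I\mapsto Y_I$ is continuous, because $y_n\to q$, so the set in (a) is analytic too.

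For completeness, identify $\mathbb N$ with the set $\Sigma$ of nonempty finite sequences of positive integers. Write $|s|$ for the length of $s$, and $sk$ for $s$ followed by $k$. With the convention $z_\emptyset=1$, let $Q$ consist of the $z\in[0,1]^\Sigma$ such that

$$\sum_{k\ge1}z_{sk}\le z_s\qquad\forall s\in\Sigma\cup\{\emptyset\}. \tag{2.9}$$

This set is compact and convex. It contains $0$, so every $Q_I$ is nonempty. Each level sum $\sum_{|s|=j}z_s$ is at most $1$, and hence
$$h(z)=1-\sum_{s\in\Sigma}2^{-|s|}z_s$$
is nonnegative. Finite partial sums show that $h$ satisfies Assumption 2.1(b). Moreover, $h(z)=0$ exactly when all level sums are $1$, that is, when equality holds throughout (2.9).

Apply Theorem 2.2, and let $I\subset\Sigma$ be a tree with its root omitted. If $I$ has an infinite branch, the indicator of that branch is a zero of $h$ in $Q_I$. Conversely, let $z\in Q_I$ be a zero of $h$. Then every $s$ with $z_s>0$, including the root, has a successor $sk$ with $z_{sk}>0$. So $I$ has an infinite branch.

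Thus $\mathrm{GC}(X,Y_I)$ is solvable exactly when the tree $I$ has an infinite branch. Such trees form a complete analytic set [7, Theorem 27.1]. This proves (a) and (b).

For (c), embed $Z$ in the Hilbert cube $H$ as an intersection of open sets $O_n$ [7, Theorem 4.14]. The function
$$u=\sum_{n\ge1}2^{-n}\mathbf 1_{H\setminus O_n}$$
is bounded and u.s.c., and vanishes exactly on $Z$. In particular, it is a nonincreasing limit of continuous functions. Embed $Q=P(H)$ affinely in $[0,1]^{\mathbb N}$ by integrating a dense sequence in $C(H,[0,1])$. Then $h(\pi)=\int u\,d\pi$ satisfies Assumption 2.1(b). Its zero set is $\{\pi\mid\pi(Z)=1\}$, which is affinely homeomorphic to $P(Z)$. Theorem 2.2(c), with $I=\mathbb N$, finishes the proof. ■

**Proof of Proposition 2.4.** We use the plates constructed above. The masses and positions of the atoms of $\mu_z^n$ converge, and their total mass $\nu(A_n)$ tends to $\mu_z(Y)$. Hence $\mu_z^n\to\mu_z$ weakly, with supports bounded away from each fixed $a\in A$. Since $\prod_n(1-2^{-n-1})>0$, condition (T3) gives
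$$\inf_{z\in Q}\partial_{\xi_a}U^{\mu_z}(a)>0\quad(a\in A),\qquad \nabla U^\nu(y)\ne0\quad(y\in B\cup C).$$

Near $a$, the first and second derivatives of $U^{\mu_z}$ in $\mathbb R^d$ are bounded uniformly in $z$. Take a small simplex $S_a$ whose edges from the vertex $a$ are nearly parallel to $\xi_a$ and point the same way. Then $U^{\mu_z}\ge1$ on $S_a$ for all $z$. In the same way, choose $S_y$ so that $U^\nu<1$ on $S_y\setminus\{y\}$. Shrinking the simplices makes them disjoint, keeps them off $q$, and makes them converge to $q$.

Inequality (2.8) remains valid on the enlarged plates, and equality forces $\mu$ to be carried by $Y_I$. On the other hand, the measures $\mu_z$ and $\mu_z+|b-q|^\alpha\delta_b$ satisfy all the added constraints. The value and the solution set are therefore unchanged. ■

## References

[1] E. J. Anderson and P. Nash, *Linear Programming in Infinite-Dimensional Spaces*, Wiley, Chichester, 1987.

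[2] J. R. Gabriel, *Solvability of the general capacity problem in metric spaces*, Departamento de Matemáticas, CINVESTAV-IPN, México.

[3] J. R. Gabriel and O. Hernández-Lerma, *Strong duality of the general capacity problem in metric spaces*, Math. Methods Oper. Res., 53 (2001), pp. 25–34.

[4] D. Gale and O. Gross, *A note on polynomial and separable games*, Pacific J. Math., 8 (1958), pp. 735–741.

[5] D. P. Hardin, M. Petrache and E. B. Saff, *Unconstrained polarization (Chebyshev) problems: basic properties and Riesz kernel asymptotics*, arXiv:1902.08497.

[6] R. Kaufman, *Topics on analytic sets*, Fund. Math., 139 (1991), pp. 215–229.

[7] A. S. Kechris, *Classical Descriptive Set Theory*, Springer-Verlag, New York, 1995.

[8] O. Kurka, *Structure of the set of norm-attaining functionals on strictly convex spaces*, Canad. Math. Bull., 54 (2011), pp. 302–310.

[9] H. C. Lai and S. Y. Wu, *Extremal points and optimal solutions for general capacity problems*, Math. Programming, 54 (1992), pp. 87–113.

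[10] M. Ohtsuka, *Generalized capacity and duality theorem in linear programming*, J. Sci. Hiroshima Univ. Ser. A-I, 30 (1966), pp. 45–56.

[11] A. Reznikov, E. B. Saff and O. V. Vlasiuk, *A minimum principle for potentials with application to Chebyshev constants*, arXiv:1607.07283.

[12] B. Simanek, *Extremal polarization configurations for integrable kernels*, arXiv:1507.04813.

[13] M. Yamasaki, *On a capacity problem raised in connection with linear programming*, J. Sci. Hiroshima Univ. Ser. A-I, 30 (1966), pp. 57–73.

[14] M. Yosida, *Some examples related to duality theorem in linear programming*, J. Sci. Hiroshima Univ. Ser. A-I, 30 (1966), pp. 41–43.

[15] S. Zoble, *Determinacy and epistemic game theory*, arXiv:2612.41107.
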